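\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}

\title[A short proof of the universality of neural SDEs]{A short proof of the universal approximation property of neural stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
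  Kwossek, Pr{\"o}mel and Teichmann showed that several classes of neural networks approximate continuous functions locally uniformly while obeying a fixed linear growth bound, and concluded that neural stochastic differential equations are universal. We derive the first result directly from the Weierstrass approximation theorem on a box. One argument covers all their classes, needs a single hidden layer, and gives the optimal growth constant. The second result is proved as well, by passing to the limit in It{\^o}'s isometry.
\end{abstract}

\maketitle

\section{Introduction}

A neural stochastic differential equation (neural SDE) is an It{\^o} equation whose coefficients are neural networks. Such equations are used as generative models for time series and as models of financial markets, see e.g.~\cite{TR19,CKT20}, and one would like to know that they can approximate any well-posed SDE. The classical universal approximation theorems \cite{Cyb89,HSW89} do not suffice for this, since they control a network on a compact set only, whereas moment bounds require control of its growth at infinity.

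Kwossek, Pr{\"o}mel and Teichmann \cite{KPT25} closed this gap. Their main theorem, \cite[Theorem~2.3]{KPT25}, states that single hidden layer networks with a linearly activating activation function have the `universal approximation property under a linear growth constraint'. They deduce it from the density theorem of \cite{CST24}, which rests on a Stone--Weierstrass theorem for weighted spaces. Three further proofs, building on \cite{KL20}, treat deep networks with the rectified linear unit (ReLU). The universality of neural SDEs, \cite[Lemma~3.3]{KPT25}, is then read off from a stability theorem of Kaneko and Nakao \cite{KN88}. The required density on $\R^{k+1}$ can also be obtained by duality, that is, from the Hahn--Banach and Riesz theorems combined with Fourier analysis, see \cite{NS24} and the related results in \cite{vN24,HIIS20}.

In this paper, we show that neither a weighted Stone--Weierstrass theorem nor duality is needed. In Section~\ref{sec: networks} we approximate the target function on a box by a polynomial in the sines of the coordinates. The sines fold the whole space onto the box, and folding moves no point away from the origin. The approximation therefore inherits the growth bound of the target for free. It remains to write it as a finite sum of cosines and to replace the cosine by a network. This proves Theorem~2.3 of \cite{KPT25} together with Propositions~2.4, 2.9 and~2.11 there, and it lowers the growth constants, which are $(1+T)(1+C_f)$ or similar, to the constant $C_f$ of the target. Two ingredients are old. Substituting trigonometric functions into a polynomial is the usual link between the two theorems of Weierstrass. Passing from cosines to networks goes back to \cite{GW88,HSW89}, and is done with weights in \cite{CST24,KPT25}. The simplification lies in using the substitution to control the growth.

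In Section~\ref{sec: SDEs} we prove the universality of neural SDEs without quoting a stability theorem. The plan, which is to compare two approximations and to apply pathwise uniqueness to their joint limit, is that of \cite{KN88,GK96}. Those works identify the limit by Skorokhod's representation theorem and his convergence lemma for stochastic integrals \cite{Sko65}. We keep only his idea of freezing the integrand on a grid, and take the limit in a single identity between expectations. This is in the spirit of the elementary constructions of weak solutions in \cite{HS12,OS18}. The quantitative estimates and the side results of \cite{KPT25} are not revisited.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: networks} deals with neural networks, the main proof being in Subsection~\ref{subsec: main}. Section~\ref{sec: SDEs} deals with neural SDEs.

\section{Approximation under a linear growth constraint}\label{sec: networks}

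In this section, we prove the main theorem and then apply it to activation functions that need not be linearly activating.

\medskip

Fix $T>0$ and $k,n_1,n_2\in\N$. Vectors and matrices carry the Euclidean norm $|\cdot|$, and points of $[0,T]\times\R^k$ are written as $z=(z_0,\dots,z_k)=(t,x)$. The following notion is \cite[Definition~2.1]{KPT25}.

\begin{definition}\label{def: property}
  We say that $\cN\subset C([0,T]\times\R^k;\R^{n_1\times n_2})$ has the \textup{universal approximation property under a linear growth constraint} if, whenever $f\colon[0,T]\times\R^k\to\R^{n_1\times n_2}$ is continuous and $|f(t,x)|\le C_f(1+|x|)$ for some $C_f>0$, one can find $\widetilde C_f>0$ such that, for all $\epsilon\in(0,1)$ and all compact $K\subset\R^k$, some $\varphi\in\cN$ satisfies
  \begin{equation*}
    |\varphi-f|\le\epsilon\quad\text{on }[0,T]\times K
    \qquad\text{and}\qquad
    |\varphi(t,x)|\le\widetilde C_f(1+|x|)\quad\text{on }[0,T]\times\R^k.
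  \end{equation*}
\end{definition}

\subsection{Linearly activating activation functions}\label{subsec: main}

For $\rho\in C(\R;\R)$, let $\cN^\rho_{n_0;n_1\times n_2}$ be the space of single hidden layer networks
\begin{equation*}
  z\mapsto\sum_{n=1}^N w_n\,\rho(a_n^\top z+c_n),\qquad N\in\N,\; w_n\in\R^{n_1\times n_2},\; a_n\in\R^{n_0},\; c_n\in\R,
\end{equation*}
and abbreviate $\cN^\rho_{1;1}:=\cN^\rho_{1;1\times1}$. For functions of one real variable we set
\begin{equation*}
  \|h\|_\psi:=\sup_{u\in\R}\frac{|h(u)|}{1+|u|}.
\end{equation*}
The function $\rho$ is called \emph{linearly activating} if $\cN^\rho_{1;1}$ and the space of bounded continuous functions have the same $\|\cdot\|_\psi$-closure. All we use of this is that one bounded function can be approximated:
\begin{equation}\label{eq: cosine}
  \inf\big\{\|h-\cos\|_\psi \,:\, h\in\cN^\rho_{1;1}\big\}=0.
\end{equation}

\begin{theorem}\label{thm: main}
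  Let $\rho\in C(\R;\R)$ be linearly activating or, more generally, satisfy~\eqref{eq: cosine}. Then $\cN^\rho_{k+1;n_1\times n_2}$ has the property of Definition~\ref{def: property}, with $\widetilde C_f=C_f$.
\end{theorem}

\begin{proof}
  Let $f$, $\epsilon$ and $K$ be given. Choose $R\ge T$ with $|x|\le R$ on $K$, and put $Q:=[0,T]\times[-R,R]^k$ and $\delta:=\epsilon/(4(1+R))$.

  \emph{Step 1.} The map
  \begin{equation*}
    S(z):=\Big(\sin\frac{\pi z_0}{2R},\dots,\sin\frac{\pi z_k}{2R}\Big)
  \end{equation*}
  sends $Q$ homeomorphically onto a compact box. By the Weierstrass theorem, applied to the entries of $f\circ(S|_Q)^{-1}$, there is a matrix-valued polynomial $P$ such that $g:=P\circ S$ satisfies $|g-f|\le\delta$ on $Q$.

  Given $(t,x)\in[0,T]\times\R^k$, replace each coordinate $x_i\notin[-R,R]$ by the point of $[-R,R]$ at which $u\mapsto\sin(\pi u/(2R))$ takes the same value. This yields $(t,x')\in Q$ with $S(t,x')=S(t,x)$ and $|x'|\le|x|$. Hence
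  \begin{equation*}
    |g(t,x)|=|g(t,x')|\le|f(t,x')|+\delta\le C_f(1+|x|)+\delta.
  \end{equation*}

  \emph{Step 2.} Since $\sin\alpha=\cos(\alpha-\frac\pi2)$ and $2\cos\alpha\cos\beta=\cos(\alpha+\beta)+\cos(\alpha-\beta)$, we can write $g(z)=\sum_{n=1}^N w_n\cos(a_n^\top z+c_n)$. For $h\in\cN^\rho_{1;1}$, the function
  \begin{equation*}
    \phi(z):=\sum_{n=1}^N w_n\,h(a_n^\top z+c_n)
  \end{equation*}
  belongs to $\cN^\rho_{k+1;n_1\times n_2}$. As $t$ is bounded, \eqref{eq: cosine} allows us to choose $h$ such that
  \begin{equation*}
    |\phi(z)-g(z)|\le\|h-\cos\|_\psi\sum_{n=1}^N|w_n|\big(1+|a_n^\top z+c_n|\big)\le\delta(1+|x|)
  \end{equation*}
  on $[0,T]\times\R^k$. By Step~1, $|\phi(t,x)|\le(C_f+2\delta)(1+|x|)$ there, and $|\phi-f|\le2\delta(1+R)$ on $[0,T]\times K$. The network $\varphi:=\frac{C_f}{C_f+2\delta}\,\phi$ is thus bounded by $C_f(1+|x|)$ and differs from $\phi$ by at most $2\delta(1+|x|)$. In particular, $|\varphi-f|\le4\delta(1+R)=\epsilon$ on $[0,T]\times K$.
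\end{proof}

\begin{remark}
  The constant is optimal: letting $\epsilon\downarrow0$ and $K\uparrow\R^k$ in Definition~\ref{def: property} shows that every admissible $\widetilde C_f$ is itself a growth constant for $f$.
\end{remark}

\subsection{The ReLU activation function}

To verify~\eqref{eq: cosine} in examples, note that
\begin{equation}\label{eq: bounded convergence}
  \sup_{n,u}|h_n(u)|<\infty\ \text{ and }\ h_n\to h\text{ locally uniformly}\quad\Longrightarrow\quad\|h_n-h\|_\psi\to0,
\end{equation}
because the weight $1+|u|$ tends to infinity.

\begin{corollary}\label{cor: ReLU}
  For $\rho(u)=\max(u,0)$, the space $\cN^\rho_{k+1;n_1\times n_2}$ has the property of Definition~\ref{def: property}, with $\widetilde C_f=C_f$.
\end{corollary}

\begin{proof}
  Let $h_n$ interpolate the cosine linearly on the grid $[-n,n]\cap\frac1n\mathbb{Z}$ and be constant to the left and to the right of this grid. Then $h_n$ is a linear combination of $\rho(1)=1$ and finitely many translates of $\rho$, so $h_n\in\cN^\rho_{1;1}$. Since $|h_n|\le1$ and $h_n\to\cos$ locally uniformly, \eqref{eq: cosine} follows from~\eqref{eq: bounded convergence}.
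\end{proof}

\begin{remark}
  Propositions~2.4, 2.9 and~2.11 of \cite{KPT25} concern deep networks that may use the ReLU and, in two cases, a second activation function $\rho_1$ having a non-zero derivative at some point $u_0$. These classes contain the networks of Corollary~\ref{cor: ReLU}, so all three propositions follow. If $\rho_1$ is required to occur, use in Step~2 the function $h_n\circ q_\lambda$, where
  \begin{equation*}
    q_\lambda(u):=\frac{\rho_1(u_0+\lambda u)-\rho_1(u_0)}{\lambda\rho_1'(u_0)}.
  \end{equation*}
  As $\lambda\to0$, we have $q_\lambda(u)\to u$ locally uniformly, and so $\|h_n\circ q_\lambda-h_n\|_\psi\to0$ by~\eqref{eq: bounded convergence}. The resulting network has one $\rho_1$-layer followed by one ReLU layer.
\end{remark}

\subsection{Lipschitz continuous activation functions}

The next statement is not needed for any result of \cite{KPT25}. It shows that Theorem~\ref{thm: main} applies to the logistic sigmoid, the hyperbolic tangent, softplus and every other non-affine Lipschitz function. It could be deduced from \cite{NS24}, applied to a bounded non-constant difference $\rho(\cdot+c)-\rho$, but there is a direct argument.

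\begin{proposition}\label{prop: Lipschitz}
  Every Lipschitz continuous $\rho\colon\R\to\R$ that is not affine satisfies~\eqref{eq: cosine}.
\end{proposition}

\begin{proof}
  Let $V$ be the $\|\cdot\|_\psi$-closure of $\cN^\rho_{1;1}$. It is a Banach space, invariant under affine changes of the variable. If $h\in V$ is Lipschitz, then $(a,c)\mapsto h(a\,\cdot+c)$ is continuous with values in $V$. Integrating it in $a$ or $c$ over a compact interval, against a continuous weight, therefore gives an element of $V$.

  Since $\rho$ is not a polynomial, there is $\chi\in C_c^\infty(\R)$ such that $g:=\rho*\chi$ has $g'''(0)\ne0$. All derivatives of $g$ of positive order are bounded, and $g'''=\rho*\chi'''\in V$. Take $\theta\in C_c^\infty(\R)$ with integral one. Then
  \begin{equation*}
    G(u):=\int_\R g'''(au)\theta(a)\dd a
  \end{equation*}
  is a Lipschitz function in $V$ with $G(0)\ne0$. Two integrations by parts give $G(u)=u^{-2}\int_\R g'(au)\theta''(a)\dd a$ for $u\ne0$, so $G$ is integrable. Hence $\widehat G(\omega):=\int_\R G(u)e^{-i\omega u}\dd u\ne0$ for some $\omega\ne0$. The functions
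  \begin{equation*}
    u\mapsto\operatorname{Re}\Big(\widehat G(\omega)^{-1}\int_{-n}^nG(u-v)e^{i\omega v}\dd v\Big),\qquad n\in\N,
  \end{equation*}
  lie in $V$, are uniformly bounded, and converge locally uniformly to $\cos(\omega u)$. By~\eqref{eq: bounded convergence} and a change of scale, $\cos\in V$.
\end{proof}

\section{Approximation by neural SDEs}\label{sec: SDEs}

In this section, we pass from the coefficients to the solutions.

\medskip

Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration satisfying the usual conditions, and consider
\begin{equation}\label{eq: sde}
  X_t=x+\int_0^tb(s,X_s)\dd s+\int_0^t\sigma(s,X_s)\dd W_s,\qquad t\in[0,T].
\end{equation}
Spaces of continuous paths on $[0,T]$ carry the supremum norm $\|\cdot\|$.

\begin{assumption}\label{ass: sde}
  The functions $b\colon[0,T]\times\R^k\to\R^k$ and $\sigma\colon[0,T]\times\R^k\to\R^{k\times d}$ are continuous and bounded by a multiple of $1+|x|$. Pathwise uniqueness holds: on any filtered probability space, two solutions of~\eqref{eq: sde} with the same initial point and the same Brownian motion are indistinguishable.
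\end{assumption}

The case $p=2$ of the following theorem is \cite[Lemma~3.3]{KPT25}. By Theorem~\ref{thm: main} and Proposition~\ref{prop: Lipschitz}, it applies to single hidden layer networks with any non-affine Lipschitz activation function.

\begin{theorem}\label{thm: sde}
  Let Assumption~\ref{ass: sde} hold, and let $\cN_1\subset C([0,T]\times\R^k;\R^k)$ and $\cN_2\subset C([0,T]\times\R^k;\R^{k\times d})$ be sets of Lipschitz functions with the property of Definition~\ref{def: property}. Then~\eqref{eq: sde} has a unique solution $X^x$ for each $x\in\R^k$. Moreover, for all $p\ge2$, $\epsilon>0$ and compact $K\subset\R^k$, there are $b_\epsilon\in\cN_1$ and $\sigma_\epsilon\in\cN_2$ such that the solutions $X^{\epsilon,x}$ of~\eqref{eq: sde} with coefficients $b_\epsilon,\sigma_\epsilon$ satisfy
  \begin{equation*}
    \sup_{x\in K}\E\big[\|X^{\epsilon,x}-X^x\|^p\big]\le\epsilon.
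  \end{equation*}
\end{theorem}

For the proof, choose $b_n\in\cN_1$ and $\sigma_n\in\cN_2$ that converge locally uniformly to $b$ and $\sigma$ and obey a common linear growth bound. Let $X^{n,x}$ solve~\eqref{eq: sde} with the Lipschitz coefficients $b_n,\sigma_n$. We use two standard facts.

\begin{enumerate}
  \item[(a)] For compact $K$ and $q\ge2$, the growth bound gives
  \begin{equation*}
    \E\big[\|X^{n,x}\|^q\big]\le C\qquad\text{and}\qquad\E\big[|X^{n,x}_t-X^{n,x}_s|^4\big]\le C|t-s|^2,
  \end{equation*}
  with $C$ independent of $n$, $x\in K$, $s$ and $t$, see \cite[Problem~5.3.15]{KS91}. By Kolmogorov's criterion, the laws of these processes are tight, see \cite[Problem~2.4.11]{KS91}.
  \item[(b)] Let random paths $Z^j$ converge in law to $Z$, with $\sup_j\E[\|Z^j\|^q]<\infty$ for all $q \ge 2$. Then $Z$ has all moments. If continuous functionals $F_j$ converge to $F$ uniformly on bounded sets and are bounded by one polynomial in the norm, then $\E[F_j(Z^j)]\to\E[F(Z)]$. Indeed, splitting according to whether $\|Z^j\|$ exceeds a large constant shows that $\E[|F_j-F|(Z^j)]\to0$, and the $F(Z^j)$ are uniformly integrable and converge in law to $F(Z)$.
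\end{enumerate}

\begin{lemma}\label{lem: limit}
  Let $n_j\to\infty$ and $x_j\to x$, and let $(X^{n_j,x_j},W)$ converge in law to $(Y,B)$. Suppose that $B$ is a Brownian motion for a filtration that satisfies the usual conditions and to which $Y$ is adapted. Then $Y$ solves~\eqref{eq: sde} with $B$ in place of $W$.
\end{lemma}

\begin{proof}
  Write $X^j:=X^{n_j,x_j}$ and fix $t\in[0,T]$. For $m\in\N$ and a path $y$, set $\sigma^m_s(y):=\sigma(s_m,y_{s_m})$, where $s_m:=\lfloor ms\rfloor/m$. By It{\^o}'s isometry,
  \begin{equation*}
    \E\Big|X^j_t-x_j-\int_0^tb_{n_j}(s,X^j_s)\dd s-\int_0^t\sigma^m_s(X^j)\dd W_s\Big|^2
    =\E\int_0^t\big|\sigma_{n_j}(s,X^j_s)-\sigma^m_s(X^j)\big|^2\dd s.
  \end{equation*}
  The stochastic integral on the left is a finite sum, and hence a continuous functional of $(X^j,W)$ of at most quadratic growth. For fixed $m$, fact~(b) thus applies to both sides and gives
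  \begin{equation*}
    \E\Big|Y_t-x-\int_0^tb(s,Y_s)\dd s-\int_0^t\sigma^m_s(Y)\dd B_s\Big|^2
    =\E\int_0^t\big|\sigma(s,Y_s)-\sigma^m_s(Y)\big|^2\dd s.
  \end{equation*}
  As $m\to\infty$, the right-hand side tends to zero by dominated convergence. So $\int_0^t\sigma^m_s(Y)\dd B_s$ converges in $L^2$ to $Y_t-x-\int_0^tb(s,Y_s)\dd s$ and, by It{\^o}'s isometry again, to $\int_0^t\sigma(s,Y_s)\dd B_s$. The two limits agree almost surely, and by continuity they do so for all $t$ at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: sde}]
  \emph{Step 1.} We claim that, for every compact $K$,
  \begin{equation}\label{eq: Cauchy}
    \lim_{n,l\to\infty}\,\sup_{x\in K}\E\big[\|X^{n,x}-X^{l,x}\|^p\big]=0.
  \end{equation}
  Otherwise, the expectations stay bounded away from zero along some $n_j,l_j\to\infty$ and $x_j\in K$. By~(a) and Prokhorov's theorem, we may assume that $x_j\to x$ and that $(X^{n_j,x_j},X^{l_j,x_j},W)$ converges in law to some $(Y,Y',B)$. For $s<t$, the increment $W_t-W_s$ is independent of the $j$-th triple stopped at time $s$, and independence is preserved under convergence in law. Hence $B$ is a Brownian motion for the filtration generated by $(Y,Y',B)$, and thus for its usual augmentation. By Lemma~\ref{lem: limit}, both $Y$ and $Y'$ solve~\eqref{eq: sde} driven by $B$, so $Y=Y'$. Now~(b) gives $\E[\|X^{n_j,x_j}-X^{l_j,x_j}\|^p]\to0$, a contradiction.

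  \emph{Step 2.} By~\eqref{eq: Cauchy}, for each $x$ the sequence $X^{n,x}$ converges in $L^p$, with respect to $\|\cdot\|$, to a continuous adapted process $X^x$. By Lemma~\ref{lem: limit} with $(Y,B)=(X^x,W)$, this process solves~\eqref{eq: sde}, and it is the only solution by assumption. Letting $l\to\infty$ in~\eqref{eq: Cauchy}, we see that $b_\epsilon:=b_n$ and $\sigma_\epsilon:=\sigma_n$ are as required for all large $n$.
\end{proof}

\end{document}
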